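\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\I}{\mathcal{I}}

\title{On the Equilibrium of the Deterministic Campaign Game:\\ A Short Proof of Existence and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two candidates divide their campaign budgets among regions that differ in size, bias and abstention, and each seeks the largest share of the votes cast nationwide. Morales and Thraves proved that the deterministic version of this game, with positive biases and non-negative abstention parameters, has exactly one equilibrium in pure strategies. We give a short, self-contained proof under the same assumptions. The key observation is that a candidate's share is a sum of log-convex functions of her rival's allocation. This replaces the Hessian estimate of the original proof. Two brief classical arguments, given in full, then yield existence and uniqueness. The proof differentiates no payoff and invokes no fixed-point or minimax theorem. It also shows that there is no other equilibrium in mixed strategies.

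\medskip
\noindent\emph{Key words:} Majority System, Resource Allocation, Zero-sum Game, Log-convexity
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A day of campaigning in a region takes votes from the opponent, and it also brings to the polls people who would have stayed home. The deterministic Majority System game of \citet{MT} captures both effects. Their main theoretical result, stated as their Theorems 1 and 2, is that this game has an equilibrium in pure strategies and that the equilibrium is unique.

The difficulty in this result comes from abstention. If everybody votes, a candidate's share is a sum of regional terms, each visibly concave in her effort. Otherwise her votes must be divided by the national turnout, which depends on the efforts made in every region. The payoff becomes a quotient of two concave functions, and such quotients need not be concave. This leads to the question studied here: \textbf{Is there a simple reason why the game with abstention has exactly one equilibrium?}

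The answer is to look at the \emph{rival's} share. Region $i$ contributes to it a constant divided by $\sigma_iT$, where $\sigma_i$ is the denominator of the regional vote fractions and $T$ is the national turnout. Both factors are positive and concave in the candidate's own efforts, and the reciprocal of such a product is always convex.

\subsection{Contributions and Structure of the Paper}

This note makes two contributions:
\begin{enumerate}
\item \textbf{Proof:} We derive strict concavity of the payoffs from a single identity, Equation~\eqref{eq:key}. This gives an elementary proof of Theorems 1 and 2 of \citet{MT} for all parameter values in their model.
\item \textbf{Scope:} The same proof excludes additional mixed equilibria. It also covers compact convex strategy sets and nonlinear effects of campaigning, provided that each candidate's regional strengths are positive, continuous and concave in her strategy, and jointly determine that strategy.
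\end{enumerate}
Section~\ref{sec:lit} discusses earlier work, Section~\ref{sec:ms} states the model and the results, and Section~\ref{sec:con} concludes. The Appendices contain the proofs.

\section{Literature Review}\label{sec:lit}

Budget games in which each region is shared in proportion to spending go back to \citet{Fr}. Among recent treatments, \citet{XZZ} obtain existence and uniqueness results for multi-battle conflicts through variational inequalities. \citet{MNG} allow part of each prize to be lost, much as votes are lost to abstention, and apply the theory of concave games of \citet{Ro}. In these models a player's winnings add up across battlefields, so the division by national turnout does not arise.

The closest work is the original proof of \citet{MT}, and we know of no other proof of their result.\footnote{The numbering and the description of their proof refer to the arXiv version of December 2020. We have not compared it with the appendices of the journal version.} They compute the Hessian of the payoff and bound its quadratic form by rescaling the variables, discarding terms, maximizing a quadratic polynomial in the turnout, and applying a weighted Cauchy--Schwarz inequality. Existence then rests on the general existence theorem for concave games, a fixed-point result. For uniqueness, they form the $2n\times 2n$ matrix of second derivatives of the two payoffs and apply the criterion of \citet{Ro}. The proof below needs none of these steps. It still recovers the concavity that they establish, and does so directly in the strict form required for uniqueness.

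The tools we use are classical. The rules for composing convex and log-convex functions can be found in \citet[Chapter~3]{BV}. Once concavity is known, existence could be quoted from the minimax theorem of \citet{Si}, who traces the concave--convex case to Shiffman. We instead write out the standard direct argument for strictly concave--convex functions, which perturbs a maximin strategy; see \citet{Ka} and \citet[Chapter~VI]{ET}. Uniqueness comes from the familiar interchangeability of equilibria in zero-sum games. \citet{KLZ} have recently combined this last property with a log-concavity result for a different payoff, the probability of winning a majority of battles. Our contribution is the observation in Equation~\eqref{eq:key}, which lets these elementary tools handle the game with abstention.

\section{Majority System}\label{sec:ms}

We use the model of \citet{MT}. The regions are indexed by $\I=\{1,\dots,n\}$. Region $i$ has $v_i>0$ voters,\footnote{A region without voters can be deleted. Moving effort from it to a populated region raises a candidate's votes and lowers her rival's, so no best response invests there.} bias parameters $\alpha_i,\beta_i>0$, and an abstention parameter $\gamma_i\ge0$. Candidates $A$ and $B$ simultaneously choose effort vectors $\x$ and $\y$ in the simplex $\Delta_n=\{\x\in\mathbb{R}^n:\sum_ix_i=1,\ x_i\ge0\}$.

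\subsection{Deterministic Game}

Write
\[
a_i=x_i+\alpha_i,\qquad b_i=y_i+\beta_i,\qquad \sigma_i=a_i+b_i+\gamma_i .
\]
We call $a_i$ and $b_i$ the candidates' \emph{strengths} in region $i$. A fraction $a_i/\sigma_i$ of that region votes for $A$, a fraction $b_i/\sigma_i$ votes for $B$, and the rest abstains. The national turnout is
\begin{equation}\label{eq:T}
T=\sum_{i\in\I}v_i\frac{a_i+b_i}{\sigma_i}=\sum_{i\in\I}v_i\Bigl(1-\frac{\gamma_i}{\sigma_i}\Bigr)>0,
\end{equation}
and the candidates maximize their respective shares of it,
\begin{equation}\label{eq:Q}
Q^A(\x,\y)=\frac1T\sum_{i\in\I}\frac{v_ia_i}{\sigma_i},
\qquad
Q^B(\x,\y)=\frac1T\sum_{i\in\I}\frac{v_ib_i}{\sigma_i}.
\end{equation}
These functions are continuous and add up to one. We write $Q=Q^A$, so that $A$ maximizes $Q$ and $B$ minimizes it.

\begin{definition}\label{def:eq}
A pair $(\x^*,\y^*)\in\Delta_n\times\Delta_n$ is an \emph{equilibrium} if each vector is a best response to the other, that is, if
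\[
Q(\x,\y^*)\le Q(\x^*,\y^*)\le Q(\x^*,\y)\qquad\text{for all }\x,\y\in\Delta_n .
\]
\end{definition}

The analysis rests on writing the share of $B$ as
\begin{equation}\label{eq:key}
Q^B=\sum_{i\in\I}v_ib_i\,\exp\bigl(-\ln\sigma_i-\ln T\bigr).
\end{equation}
The coefficients $v_ib_i$ do not depend on $\x$, and the exponents are convex in $\x$. This gives the following lemma.

\begin{lemma}\label{lem}
The function $Q$ is strictly concave in $\x$ for each $\y$, and strictly convex in $\y$ for each $\x$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:lem}. \end{proof}

In particular, every strategy has exactly one best response. The two theorems of \citet{MT} now follow quickly.

\begin{theorem}\label{thm:ex}
The deterministic game has an equilibrium in pure strategies.
\end{theorem}
\begin{proof} See Appendix~\ref{app:ex}. \end{proof}

\begin{theorem}\label{thm:un}
The deterministic game has only one equilibrium.
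\end{theorem}
\begin{proof} See Appendix~\ref{app:un}. \end{proof}

\subsection{General Strengths and Mixed Strategies}

The proofs use little about the simplex or about the formulas for $a_i$ and $b_i$. The next corollary records what they do use. A mixed strategy is a Borel probability measure on a candidate's strategy set. When mixing, the candidates randomize independently and maximize their expected shares.

\begin{corollary}\label{cor}
Let the strategy sets $X$ and $Y$ be nonempty compact convex subsets of Euclidean spaces. Let the strengths $a_i:X\to(0,\infty)$ and $b_i:Y\to(0,\infty)$ be continuous and concave, and suppose that the maps $\x\mapsto(a_i(\x))_{i\in\I}$ and $\y\mapsto(b_i(\y))_{i\in\I}$ are one-to-one. Then, for $v_i>0$ and $\gamma_i\ge0$, the game with payoffs~\eqref{eq:Q} has exactly one equilibrium in mixed strategies, and it is pure.
\end{corollary}
\begin{proof} See Appendix~\ref{app:cor}. \end{proof}

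Besides the original game, Corollary~\ref{cor} covers unequal budgets and regional spending caps. It also covers diminishing returns of the form $a_i=\alpha_i+x_i^{r_i}$ with $0<r_i<1$, where the strengths are not differentiable at zero effort.

\section{Conclusions}\label{sec:con}

In the deterministic Majority System game, turnout is concave in each candidate's efforts. This makes the rival's share strictly convex in those efforts, and existence and uniqueness then follow from compactness and the zero-sum structure. The argument is specific to the vote-share objective. It makes no claim about the stochastic and Electoral College games of \citet{MT}, in which candidates maximize the probability of winning.

\appendix

\section{Proof of Lemma~\ref{lem}}\label{app:lem}

Fix $\y$. Each $\sigma_i$ is positive and concave in $\x$, so $1/\sigma_i$ is convex and, by Equation~\eqref{eq:T}, $T$ is positive and concave. Hence $-\ln\sigma_i$ and $-\ln T$ are convex. Since $\exp$ is convex and increasing, every term of Equation~\eqref{eq:key} is convex in $\x$.

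If $\x\ne\x'$, then some $\sigma_i$ takes different values at $\x$ and $\x'$. As $-\ln$ is strictly convex, $\exp$ is strictly increasing and $v_ib_i>0$, the convexity inequality for the $i$th term is strict on the open segment between $\x$ and $\x'$. Thus $Q^B=1-Q$ is strictly convex in $\x$. Exchanging the candidates shows that $Q^A=Q$ is strictly convex in $\y$. \qed

\section{Proof of Theorem~\ref{thm:ex}}\label{app:ex}

Since $Q$ is uniformly continuous, the function $\x\mapsto\min_{\y}Q(\x,\y)$ is continuous, so it attains its maximum $q$ at some $\x^*$. Let $\y^*$ be the minimizer of $Q(\x^*,\cdot)$, which is unique by Lemma~\ref{lem}. Then $Q(\x^*,\y^*)=q$, and it remains to show that $Q(\x,\y^*)\le q$ for any given $\x$.

For $0<t<1$, let $\x_t=(1-t)\x^*+t\x$, and let $\y_t$ minimize $Q(\x_t,\cdot)$. The maximality of $q$, concavity, and the bound $Q(\x^*,\cdot)\ge q$ give, in this order,
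\[
q\;\ge\;Q(\x_t,\y_t)\;\ge\;(1-t)\,Q(\x^*,\y_t)+t\,Q(\x,\y_t)\;\ge\;(1-t)\,q+t\,Q(\x,\y_t).
\]
Therefore $Q(\x_t,\y_t)\le q$ and $Q(\x,\y_t)\le q$. By compactness, $\y_t$ converges to some $\bar\y$ along a sequence $t\to0$. In the limit,
\[
Q(\x^*,\bar\y)\le q\qquad\text{and}\qquad Q(\x,\bar\y)\le q .
\]
The first inequality says that $\bar\y$ minimizes $Q(\x^*,\cdot)$, so $\bar\y=\y^*$. The second then reads $Q(\x,\y^*)\le q$. \qed

\section{Proof of Theorem~\ref{thm:un}}\label{app:un}

If $(\x^*,\y^*)$ and $(\x',\y')$ are equilibria, Definition~\ref{def:eq} gives
\[
Q(\x^*,\y^*)\le Q(\x^*,\y')\le Q(\x',\y')\le Q(\x',\y^*)\le Q(\x^*,\y^*).
\]
Equality must hold throughout, so $\y'$ minimizes $Q(\x^*,\cdot)$ and $\x'$ maximizes $Q(\cdot,\y^*)$. By Lemma~\ref{lem}, $\y'=\y^*$ and $\x'=\x^*$. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

Appendix~\ref{app:lem} uses only that each candidate's strengths are positive concave functions of her own strategy, and that distinct strategies differ in at least one strength. Appendices~\ref{app:ex} and~\ref{app:un} use, in addition, only that $Q$ is continuous and that the strategy sets are nonempty, compact and convex. Hence Lemma~\ref{lem} still holds, and there is a unique pure equilibrium $(\x^*,\y^*)$. Let $q=Q(\x^*,\y^*)$. Integrating the inequalities of Definition~\ref{def:eq} shows that $(\x^*,\y^*)$ is also an equilibrium in mixed strategies.

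Now let $(\mu,\nu)$ be any mixed equilibrium, and extend $Q$ to mixed strategies by taking expectations. As in Appendix~\ref{app:un},
\[
q\le Q(\x^*,\nu)\le Q(\mu,\nu)\le Q(\mu,\y^*)\le q .
\]
The function $Q(\x^*,\cdot)-q$ thus has $\nu$-integral zero. It is non-negative and vanishes only at $\y^*$, so $\nu$ is the point mass at $\y^*$. The same reasoning applied to $q-Q(\cdot,\y^*)$ shows that $\mu$ is the point mass at $\x^*$. \qed

\end{document}
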